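\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\myproof}{\noindent{\bf Proof.\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\envy}{\mathrm{envy}}

\begin{document}

\title{Pareto Efficiency Can Raise the Envy Index\\ from Zero to Almost One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Envy-freeness and Pareto efficiency are known to conflict when goods are indivisible. We determine the size of this conflict for additive utilities, as measured by the envy index of Aleksandrov, Ge and Walsh. This index is the total envy divided by the agents' total value for all the goods, and lies between 0 and 1. We construct instances with $n$ agents that have an envy-free allocation, but in which every Pareto efficient allocation has index $1-O(\log\log n/\log n)$. We then show that this rate is optimal: whenever an envy-free allocation exists, some Pareto efficient allocation has index $1-\Omega(\log\log n/\log n)$. The construction uses agents whose utilities are on very different scales, and this is necessary. If an envy-free allocation exists and all agents have the same total value, some Pareto efficient allocation has index at most $4/5$.
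\end{abstract}

\section{Introduction}

An allocation of indivisible goods often cannot avoid envy, so it is useful to measure how much envy it contains. Aleksandrov, Ge and Walsh \cite{agw} propose the \emph{envy index} for this purpose. It is 0 for an envy-free allocation, and is close to 1 when, for example, one of many similar agents takes everything. They note, following \cite{keijzer}, that minimizing this index is incompatible with Pareto efficiency. As a compromise, they suggest selecting an allocation of least index from among the Pareto efficient ones.

How good is this compromise? No useful guarantee is possible for all instances, as there might be only one item. We therefore look at the favourable case in which an envy-free allocation exists. Any envy that remains is then due to efficiency alone. One might expect it to be small. Efficiency forces no envy when goods are divisible \cite{varian}, and it is compatible with envy-freeness up to one item when they are not \cite{mnw}. To our knowledge, however, earlier work shows only that the remaining envy can be positive. We show that it can be almost as large as the index allows.

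\emph{Our results:} Utilities are additive throughout. After a small example, we construct instances that have an envy-free allocation, but whose Pareto efficient allocations all have envy index $1-O(\log\log n/\log n)$ (Theorem~\ref{thm:lower}). This limits every Pareto efficient mechanism, whatever its running time. We next prove a matching guarantee for all instances with an envy-free allocation (Theorem~\ref{thm:upper}). The worst case is thus
\[
1-\Theta\!\left(\frac{\log\log n}{\log n}\right).
\]
As in \cite{agw}, utilities are not normalized. We also determine how much this matters. If the agents' total values differ by a factor of at most $\Delta$, the same tight bound holds with $\min\{n,\Delta\}$ in place of $n$ (Theorem~\ref{thm:tight}). If their total values are equal, an index of at most $4/5$ is achievable (Theorem~\ref{thm:normal}). Our guarantees are existence results, and we do not claim efficient algorithms for them.

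\section{Formal background}

There are $n$ agents and a set $M$ of indivisible items. Agent $i$ has utility $u_{ig}\in\mathbb{Q}^{\geq0}$ for item $g$, and $u_i(G)=\sum_{g\in G}u_{ig}$ for a bundle $G$. An \emph{allocation} $A=(A_1,\ldots,A_n)$ partitions $M$ into possibly empty bundles. It is \emph{envy-free} if $u_i(A_i)\geq u_i(A_j)$ for all $i,j$. It is \emph{Pareto efficient} if no allocation is at least as good for every agent and better for one. Neither property changes if we multiply an agent's utilities by a positive number.

The \emph{weight} of agent $i$ is her total value $w_i=u_i(M)$, and $w(S)$ is the total weight of a set $S$ of agents. We assume that $T=\sum_iw_i$ is positive. The \emph{spread} of an instance is the ratio of the largest weight to the smallest positive weight. The envy index \cite{agw} is
\[
\envy(A)=\frac1T\sum_{i=1}^n\sum_{j=1}^n\max\{0,u_i(A_j)-u_i(A_i)\}.
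\]
It is easier to work with the value that causes no envy. Let
\[
F_i(A)=\sum_{j=1}^n\min\{u_i(A_j),u_i(A_i)\},\qquad F(A)=\sum_{i=1}^nF_i(A).
\]
Then $0\leq F_i(A)\leq w_i$ and $\envy(A)=1-F(A)/T$.

As an aside, this identity confirms the conjecture in \cite{agw} that the utilitarian price of the envy index is at most linear. Indeed, $u_i(A_i)\leq F_i(A)\leq n\,u_i(A_i)$, and minimizing the index maximizes $F$.

\begin{observation}
An allocation that minimizes the envy index has at least $1/n$ of the maximum utilitarian welfare.
\end{observation}

\section{A motivating example}

Ann, Ben and Cleo share two apples, two pears and a cake. Their utilities are as follows.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & each apple & each pear & cake\\ \hline
Ann & 3 & 2 & 5\\
Ben & 2 & 3 & 5\\
Cleo & 5 & 0 & 5\\ \hline
\end{tabular}
\end{center}

Give Cleo the cake, and give the others one apple and one pear each. Everybody values every bundle at 5, so there is no envy. But Ann and Ben both gain if she trades her pear for his apple. Cleo takes no part in this trade, yet it puts both apples in one bundle, which she now envies.

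No other envy-free allocation is Pareto efficient either. In such an allocation, everybody would need utility at least 5, and Cleo would have no pear. If she had two or more items, Ann would need at least 6 and Ben at least 5 from the rest, which is impossible. So she has one item, and the two other items that she values lie in different bundles. If she has the cake, we are back at the allocation above. If she has an apple, the holder of the other apple envies the holder of the cake, unless the former has both pears, in which case the envy is reversed.

The conflict here is mild. Giving the cake to Ann, the pears to Ben and the apples to Cleo is Pareto efficient and has index $1/45$. The example does show that an agent needs two things to avoid envy. She needs enough utility of her own, and she needs the items that she values to be scattered over many bundles. We next arrange that efficiency denies one or the other to all but a small share of the total weight.

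\section{A lower bound on the envy index}

\begin{theorem}\label{thm:lower}
For each integer $L\geq2$, there is an instance with an envy-free allocation in which every Pareto efficient allocation has envy index greater than $1-2/L$. It has $n=L^{O(L)}$ agents, at most $2n^2$ items and spread $L^{O(L)}$.
\end{theorem}

The agents form $L$ levels of increasing size. Almost all the weight of an agent is on the \emph{prizes} of her level, but there are too few prizes to go round. Most agents must therefore obtain their utility from \emph{coins}. Agents of earlier levels are willing to pay coins for these prizes. If the prizes all go to earlier levels, they lie in few bundles. If many of them stay in their own level, efficiency implies that the earlier levels have almost run out of coins. Hence at most one level avoids large envy. We use points and lines in a finite plane to make each agent value very few coins and later prizes, whilst keeping trade between large groups possible.

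\medskip
\myproof
Let $Q=10L^2$ and $B=Q^2$. By Bertrand's postulate, there is a prime $q$ with $2LB^{2L}<q\leq4LB^{2L}$. We use the $q^2$ points of $\mathbb{F}_q^2$ and its $q^2$ non-vertical lines. Each line has $q$ points, and two lines share at most one point. For $k=1,\ldots,L$, put
\[
n_k=q^2B^k,\qquad v_k=q^2B^{L-k},\qquad Z=q^4B^L/Q .
\]
Thus $n_kv_k=QZ$ for each $k$.

\emph{The instance.} Level $k$ has $n_k$ agents. Each agent is assigned a line, and each line is assigned to $B^k$ agents of the level. The level has a set $X_k$ of $n_k/Q$ prizes, with equally many located at each point. These prizes are owned by distinct agents of the level. Every other agent of the level owns a \emph{purse} of $v_k$ coins, again with equally many located at each point. Each prize and each coin is a separate item. There are at most $LQZ$ coins in total.

An agent of level $k$ has utility
\begin{itemize}
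\item $v_k$ for each prize in $X_k$;
\item $5v_j$ for each prize in $X_j$ that lies on her line, for $j>k$;
\item $1$ for each coin that lies on her line or belongs to her own purse;
\item $0$ for every other item.
\end{itemize}
We will rescale these utilities at the end. Her value for $X_k$ is $Z$. As $v_k=Z/|X_k|\leq Z/q$, her value for all other items is at most
\begin{equation}\label{eq:side}
\frac{5LZ}{q}+\frac{LQZ}{q}+v_k\ \leq\ \frac{2LQZ}{q}\ \leq\ \frac ZQ .
\end{equation}

\emph{An envy-free allocation.} Give each item to its owner. An agent of level $k$ gets utility $v_k$. She values any prize at no more than $v_k$, since $B\geq5$. She values the purse of any other agent at no more than $v_1/q\leq v_k$. So there is no envy.

\emph{Incidences.} Suppose that none of some $a\geq1$ lines contains any of some $b$ points. We recall the standard argument that $ab\leq q^3$. The number of these lines through a uniformly random point has mean $a/q$. Its variance is at most $a/q$, because two lines share at most one point. By Chebyshev's inequality, it is zero with probability at most $q/a$. Hence $b/q^2\leq q/a$.

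Put $h=q^2$. A set of at least $h/2$ agents of one level uses at least $h/(2B^L)$ lines. A set of $h$ prizes from $X_k$ occupies at least $h/B^L$ points. There are at most $LQZ/q^2=LB^kv_k$ coins at each point, so a set of $hv_k$ coins occupies at least $h/(LB^L)$ points. Since $h^2/(2LB^{2L})>q^3$, we obtain the following for every $k$.
\begin{quote}
$(\ast)$ Given at least $h/2$ agents of any one level, and either $h$ prizes from $X_k$ or $hv_k$ coins, one of these items lies on the line of one of these agents.
\end{quote}

\emph{A trade between two levels.} Fix a Pareto efficient allocation $A$. Call level $k$ \emph{funded} if at least $2h$ of its agents hold at least $4v_k/B$ coins each. Call it \emph{scattered} if at least $2h$ of its agents hold a prize from $X_k$. We claim that there are no $\ell<k$ with level $\ell$ funded and level $k$ scattered.

Suppose otherwise. Choose $2h$ \emph{buyers} of level $\ell$, each with at least $4v_\ell/B\geq4v_k$ coins. Choose $2h$ prizes from $X_k$ held by distinct agents of level $k$. Take a maximal matching between these buyers and prizes in which each matched prize lies on its buyer's line. By $(\ast)$, fewer than $h$ buyers are unmatched. Keep $h$ matched pairs, and let $H$ be the set of \emph{sellers} who hold their prizes. For each seller, fix a payment of $4v_k$ coins held by her buyer. These payments are disjoint. For $H'\subseteq H$, let $P(H')$ be the union of the payments for the sellers in $H'$.

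A seller may not value her own payment, so the sellers pool their payments. We show that, for some non-empty $H'\subseteq H$, the coins in $P(H')$ can be shared so that each seller in $H'$ receives at least $v_k$ coins on her line. If not, Hall's theorem shows that each non-empty $H'$ has a non-empty subset $U$ whose lines carry fewer than $v_k|U|$ coins of $P(H')$. By repeatedly removing such subsets, we partition $H$ into $U_1,\ldots,U_r$ so that the lines of $U_s$ carry fewer than $v_k|U_s|$ coins of $P(U_s\cup\cdots\cup U_r)$.

List the sellers in the order $U_1,\ldots,U_r$. Let $H_1$ be the first $\lceil h/2\rceil$ sellers and $H_2$ the last $\lceil h/2\rceil$. If $U_s$ meets $H_1$, then $H_2\subseteq U_s\cup\cdots\cup U_r$. The lines of $H_1$ therefore carry fewer than $v_k\sum_s|U_s|=hv_k$ coins of $P(H_2)$. But $|P(H_2)|\geq2hv_k$, so these lines miss at least $hv_k$ coins. This contradicts $(\ast)$.

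Hence $H'$ exists. Let its sellers give their prizes to their buyers and share out $P(H')$ as above. Each seller loses $v_k$ and gains at least $v_k$. Each of their buyers loses at most $4v_k$ and gains $5v_k$. This contradicts Pareto efficiency and proves the claim. In particular, at most one level is both funded and scattered.

\emph{Envy in the other levels.} Let $m_k$ be the number of bundles of $A$ that meet $X_k$. By \eqref{eq:side}, each agent $i$ of level $k$ satisfies
\begin{equation}\label{eq:bundles}
F_i(A)\leq m_k\,u_i(A_i)+Z/Q .
\end{equation}
Together, the agents of a level obtain utility at most $5LZ$ from prizes and at most $LQZ$ from coins. Write $F^{(k)}$ for the sum of $F_i(A)$ over level $k$.

Suppose that level $k$ is not scattered. Later levels do not value $X_k$, so by efficiency they hold none of it. Thus $m_k\leq2h+\sum_{\ell<k}n_\ell\leq4n_k/B$, and \eqref{eq:bundles} gives
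\[
F^{(k)}\leq\frac{4n_k}{B}\cdot2LQZ+\frac{n_kZ}{Q}=\frac{8L+1}{Q}\,n_kZ\leq\frac{n_kZ}{L}.
\]

Suppose instead that level $k$ is not funded. Fewer than $2h\leq2n_k/B$ of its agents hold $4v_k/B$ or more coins, and each of them has $F_i(A)\leq w_i\leq2Z$. The others have total utility at most $4QZ/B+5LZ$. Using $m_k\leq n_k/Q$ in \eqref{eq:bundles},
\[
F^{(k)}\leq\frac{4n_kZ}{B}+\frac{n_k}{Q}\left(\frac{4QZ}{B}+5LZ\right)+\frac{n_kZ}{Q}
\leq\frac{5L+2}{Q}\,n_kZ\leq\frac{n_kZ}{L}.
\]

Finally, divide the utilities of each agent of level $k$ by $n_kZ$. This preserves envy-freeness and Pareto efficiency. Each level now has weight between $1$ and $1+1/Q$. Hence $T\geq L$ and $F(A)\leq1+1/Q+(L-1)/L<2$, as required. There are $n\leq2q^2B^L\leq32L^2B^{5L}$ agents and at most $n+LQZ\leq2n^2$ items, and the spread is at most $2B^{L-1}$.
\myqed

\section{Three ways to limit envy}\label{sec:tools}

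We now prepare to show that Theorem~\ref{thm:lower} is tight. In this section and the next, fix an instance with an envy-free allocation $A^*$, and scale all utilities by a common factor so that $T=1$. We discard agents of weight zero, as giving them nothing affects neither efficiency nor envy. Let $\Phi$ be the largest value of $F(A)$ over Pareto efficient allocations $A$. Our aim is to bound $\Phi$ from below.

Let $t_i=u_i(A^*_i)$. Every item lies in some bundle of $A^*$, so
\[
u_{ig}\leq t_i\quad\text{for all $i$ and $g$.}
\]
This is the only consequence of envy-freeness that we use. Let $\tau_i$ be the least number such that the items with $u_{ig}\leq\tau_i$ are together worth at least $w_i/2$ to $i$. Then $0<\tau_i\leq t_i$. Call $g$ \emph{large} for $i$ if $u_{ig}\geq\tau_i$. Her large items are also together worth at least $w_i/2$ to her.

A \emph{fractional allocation} $x$ to a non-empty set $S$ of agents has shares $x_{ig}\geq0$ with $\sum_{i\in S}x_{ig}=1$ for each $g$. We extend utilities and prices linearly to the fractional bundles $x_i$. Positive multipliers $(\lambda_i)_{i\in S}$ define \emph{prices} $\pi_g=\max_{i\in S}\lambda_iu_{ig}$. They \emph{support} $x$ if $x_{ig}>0$ implies $\lambda_iu_{ig}=\pi_g$, or equivalently if $x$ maximizes $\sum_{i\in S}\lambda_iu_i(x_i)$. In that case $\pi(x_i)=\lambda_iu_i(x_i)$. The bundles of $A^*$ are disjoint, so every $S'\subseteq S$ satisfies
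\begin{equation}\label{eq:cost}
\sum_{i\in S'}\lambda_it_i\ \leq\ \pi\bigl(\{g: u_{ig}>0\text{ for some }i\in S'\}\bigr).
\end{equation}

We may let the multipliers depend on the allocation. If $\lambda(x)$ is positive and continuous in $x$, then \emph{some $x$ is supported by $\lambda(x)$}. Indeed, the fractional allocations form a compact convex set, and the map from $x$ to the set of allocations supported by $\lambda(x)$ has a closed graph and non-empty convex values. It has a fixed point by Kakutani's theorem. We will make three choices of $\lambda$, and round each result with the following lemma. Put $\varphi=2^{21}\Phi$.

\begin{lemma}\label{lem:round}
Let $x$ be a fractional allocation to $S$ that is supported by positive multipliers. Let $V\subseteq S$ and $\rho\geq1$. Suppose that each $i\in V$ has a number $r_i>0$, a set $G_i\subseteq M$ and a set $J_i\subseteq S$ such that
\begin{enumerate}
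\item[(a)] $\sum_gx_{ig}\min\{1,u_{ig}/r_i\}\geq1/4$;
\item[(b)] $u_{ig}\leq r_i$ for all $g\in G_i$, and $\sum_{g\in G_i}x_{jg}u_{ig}\leq\rho r_i$ for all $j\in J_i$;
\item[(c)] $\sum_{j\in J_i}\sum_{g\in G_i}x_{jg}u_{ig}\geq w_i/4$.
\end{enumerate}
Then $w(V)\leq\rho\varphi$.
\end{lemma}

\myproof
Independently give each item $g$ of positive price to agent $j$ with probability $x_{jg}$. The other items are worthless to $S$, and we give each to an agent of the instance who values it most. Every outcome $A$ is Pareto efficient. To see this, note that $A$ maximizes $\sum_{i\in S}\lambda_iu_i(A_i)$. An allocation that is at least as good for everybody must therefore give the same utilities to $S$, and must keep all items of positive price in $S$. It then cannot increase the total utility outside $S$.

It now suffices to show that $\E F_i(A)\geq2^{-21}w_i/\rho$ for each $i\in V$. Fix $i$, and remove from $G_i$ the items that she does not value. Let $R=u_i(A_i)$ and $G'=\{g\in G_i:x_{ig}\geq1/8\}$. If $u_i(G')\geq w_i/8$, then $\E F_i(A)\geq\E R\geq w_i/64$ and we are done. Otherwise, by (c),
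\begin{equation}\label{eq:rest}
\sum_{j\in J_i}\ \sum_{g\in G_i\setminus G'}x_{jg}u_{ig}\geq w_i/8 .
\end{equation}
With $Z_j=u_i(A_j\cap G_i)$, we have
\begin{equation}\label{eq:itemwise}
F_i(A)\geq\sum_{j\in J_i}\min\{Z_j,R\}=\sum_{j\in J_i}\ \sum_{g\in A_j\cap G_i}u_{ig}\min\{1,R/Z_j\}.
\end{equation}

Take $g\in G_i\setminus G'$ and $j\in J_i$ with $x_{jg}>0$, and condition on $g\in A_j$. The variable $R'=\sum_{f\in A_i\setminus\{g\}}\min\{1,u_{if}/r_i\}$ is a sum of independent variables in $[0,1]$. By (a), it has mean $\mu\geq1/8$, and its variance is at most $\mu$. The Paley--Zygmund inequality gives
\[
\Pr[R\geq r_i/16]\ \geq\ \Pr[R'\geq\mu/2]\ \geq\ \frac{\mu^2}{4(\mu^2+\mu)}\ \geq\ \frac1{36}.
\]
By (b), the conditional mean of $Z_j$ is at most $2\rho r_i$. So $Z_j>144\rho r_i$ has probability at most $1/72$. The conditional mean of $\min\{1,R/Z_j\}$ is thus at least $1/(72\cdot16\cdot144\rho)\geq2^{-18}/\rho$. Taking expectations in \eqref{eq:itemwise} and using \eqref{eq:rest} completes the proof.
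\myqed

The first choice of multipliers treats all agents equally, but caps the amount charged for an item. For the agents that it does not serve, it shows that large items are scarce.

\begin{lemma}\label{lem:prices}
For each set $S$ of agents, there are $U\subseteq S$ and $p\in\mathbb{R}_{\geq0}^M$ such that $w(S\setminus U)\leq\varphi$, $p(M)\leq4|S|$, and $u_{ig}\leq\tau_ip_g$ for all $i\in U$ and $g\in M$.
\end{lemma}

\myproof
If $S$ is empty, take $p=0$. Otherwise, for a fractional allocation $x$ to $S$, define $r_i>0$ by
\[
\frac{\tau_i}{r_i}+\alpha_i=\frac12,\qquad\text{where }\alpha_i=\sum_gx_{ig}\min\{1,u_{ig}/r_i\}.
\]
The left side is continuous in $(x,r_i)$ and decreases strictly in $r_i$ from $\infty$ to $0$. So $r_i$ is unique and continuous in $x$. Choose $x$ supported by $\lambda_i=1/r_i$. Then $\sum_gx_{jg}\min\{1,\pi_g\}=\alpha_j\leq1/2$ for each $j\in S$.

Let $V=\{i\in S:\alpha_i\geq1/4\}$, $G_i=\{g:u_{ig}\leq r_i\}$ and $J_i=S$. Condition (a) of Lemma~\ref{lem:round} holds on $V$. Condition (b) holds with $\rho=1$, because $u_{ig}\leq r_i\min\{1,\pi_g\}$ on $G_i$. Condition (c) holds because $r_i\geq\tau_i$. Hence $w(V)\leq\varphi$.

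Let $U=S\setminus V$ and $p=4\pi$. For $i\in U$, we have $r_i<4\tau_i$, so $u_{ig}\leq r_i\pi_g\leq\tau_ip_g$. Finally, $u_{jg}\leq t_j$ implies that $u_{jg}/r_j\leq(1+\lambda_jt_j)\min\{1,u_{jg}/r_j\}$. By \eqref{eq:cost},
\[
\pi(M)=\sum_{j\in S}\frac{u_j(x_j)}{r_j}\leq\frac12\sum_{j\in S}(1+\lambda_jt_j)\leq\frac{|S|+\pi(M)}2 .
\]
Thus $\pi(M)\leq|S|$.
\myqed

The second choice applies when agents place much of their weight on a small set of items. We scatter this set, and give up on the few agents who hold a substantial amount of it.

\begin{lemma}\label{lem:few}
Let $Y\subseteq M$ and $\omega\geq0$. If each $i\in S$ has $u_i(Y)\geq w_i/4$ and $w_i\leq\omega$, then $w(S)\leq\varphi+4\omega|Y|$.
\end{lemma}

\myproof
We may assume that $S$ is non-empty. For a fractional allocation $x$ to $S$, let $y_i=\sum_{g\in Y}x_{ig}$ and $s_i=y_i+u_i(x_i)/t_i$. Fix $\beta>0$ so that $e^{\beta/(2n)}$ exceeds the ratio of any two positive item utilities. Choose $x$ supported by $\lambda_i=e^{-\beta s_i}$.

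For $i,j\in S$, draw an arc from $i$ to $j$ if some item $g$ has $u_{ig}>0$ and $x_{jg}>0$. Then $\lambda_ju_{jg}\geq\lambda_iu_{ig}$, and so $s_j\leq s_i+1/(2n)$. We claim that $s_i\geq1/2$ for all $i\in S$. If $s_i<1/2$, let $S'$ consist of $i$ and the agents reachable from her. Each $j\in S'$ has $s_j<1$, and hence $u_j(x_j)<t_j$. The items valued by $S'$ are held entirely within $S'$. Their total price is thus at most $\sum_{j\in S'}\lambda_ju_j(x_j)<\sum_{j\in S'}\lambda_jt_j$, contrary to \eqref{eq:cost}.

Let $V=\{i\in S:y_i\leq1/4\}$, so that $|S\setminus V|\leq4|Y|$. For $i\in V$, take $r_i=2s_it_i\geq t_i$, $G_i=Y$ and $J_i=S$. Then $u_i(x_i)=(s_i-y_i)t_i\geq r_i/4$, which gives (a). If $\sum_{g\in Y}x_{jg}u_{ig}$ is positive, there is an arc from $i$ to $j$, and this sum is at most $t_iy_j\leq t_i(s_i+1/2)\leq r_i$. This gives (b) with $\rho=1$. Condition (c) holds by assumption. So $w(V)\leq\varphi$ by Lemma~\ref{lem:round}.
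\myqed

The third choice gives each agent a budget proportional to her weight. Large envy can then only be directed at heavier agents.

\begin{lemma}\label{lem:budgets}
Each non-empty set $S$ has a fractional allocation $x$ supported by $\lambda_i=w_i/r_i$, where $r_i=t_i+u_i(x_i)$. It satisfies $u_i(x_j)\leq(w_j/w_i)r_i$ for all $i,j\in S$, and the set $V=\{i\in S:u_i(x_i)\geq r_i/4\}$ has weight at least $w(S)/3$. Consequently, if the weights in $S$ are within a factor $\rho$ of each other, then $w(S)\leq3\rho\varphi$.
\end{lemma}

\myproof
The multipliers are positive and continuous, so $x$ exists. Let $\alpha_i=u_i(x_i)/r_i\leq1$. The first bound follows from $\lambda_iu_i(x_j)\leq\pi(x_j)=w_j\alpha_j$. By \eqref{eq:cost}, $\sum_{i\in S}w_i(1-\alpha_i)\leq\pi(M)=\sum_{i\in S}w_i\alpha_i$. Therefore
\[
\frac{w(S)}2\leq\sum_{i\in S}w_i\alpha_i\leq w(V)+\frac{w(S)-w(V)}4,
\]
which gives $w(V)\geq w(S)/3$. For the last statement, apply Lemma~\ref{lem:round} with $G_i=M$ and $J_i=S$.
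\myqed

\section{A matching upper bound}

\begin{theorem}\label{thm:upper}
There is a constant $c>0$ with the following property. Suppose that an instance with $n$ agents and spread at most $\Delta$ has an envy-free allocation, and let $D=\max\{16,\min\{n,\Delta\}\}$. Then some Pareto efficient allocation has envy index at most $1-c\ln\ln D/\ln D$.
\end{theorem}

We divide the agents by weight into $O(\ln D/\ln\ln D)$ blocks. If Lemma~\ref{lem:prices} serves a good part of a typical block, we are done. Otherwise, its prices show that a typical block has little value for the large items of a typical later block. We then apply Lemma~\ref{lem:budgets} to many blocks at once. Heavier agents take only a few of the large items of each block. If these few items matter, Lemma~\ref{lem:few} applies.

\medskip
\myproof
Let $C=\max\{10^4,(\ln D)^{1/7}\}$ and $K=\lceil\log_C(2D)\rceil$. For $k=1,\ldots,K$, define
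\[
\omega_k=C^{-k}\max_iw_i,\qquad S_k=\{i:\omega_k<w_i\leq C\omega_k\},\qquad W_k=w(S_k).
\]
An agent outside these blocks has weight at most $\max_iw_i/(2D)$. If $D\geq\Delta$, there is no such agent. Otherwise $D\geq n$, and such agents have total weight at most $1/2$. Hence $1/2\leq\sum_kW_k\leq1$. Also, $W_k\leq3C\varphi$ by Lemma~\ref{lem:budgets}.

Apply Lemma~\ref{lem:prices} to $S_k$ to obtain $U_k$ and $p^k$. As $\omega_k|S_k|\leq W_k$, we have
\begin{equation}\label{eq:block}
w(U_k)\geq W_k-\varphi,\qquad\omega_k\,p^k(M)\leq4W_k .
\end{equation}
Let $I_k=\{g:p^k_g\geq1\}$. This set contains every item that is large for an agent of $U_k$, and $|I_k|\leq p^k(M)\leq12C\varphi/\omega_k$. Let $I'_k=I_k\setminus\bigcup_{\ell\leq k-3}I_\ell$. Each item lies in at most three of the sets $I'_k$, and
\begin{equation}\label{eq:overlap}
C\omega_k\,|I_k\setminus I'_k|\leq12C^2\varphi\sum_{d\geq3}C^{-d}\leq\varphi .
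\end{equation}

For a set $R\subseteq\{1,\ldots,K\}$, write $\Gamma_k=\sum_{\ell\in R,\,\ell<k}\omega_\ell\,p^\ell(I'_k)$. We claim that every $R$ satisfies
\begin{equation}\label{eq:main}
\frac13\sum_{k\in R}(W_k-\varphi)\ \leq\ C\varphi+\sum_{k\in R}\left(\frac{4W_k}{C}+5\varphi+16C^4\Gamma_k\right).
\end{equation}
Let $S=\bigcup_{k\in R}U_k$. By \eqref{eq:block}, the left side is at most $w(S)/3$, so we may assume that $S$ is non-empty. Take $x$, $r_i$, $\lambda_i$ and $V$ from Lemma~\ref{lem:budgets}. It suffices to bound $w(V)$ by the right side. For $i\in V\cap U_k$, let $J_i$ be the set of agents of $S$ in block $k$ or a later block. We split $V$ into three parts.

\emph{Agents with high utility.} Let $V_1=\{i\in V:u_i(x_i)>C^2\tau_i\}$. Each $i\in V_1\cap U_k$ has $p^k(x_i)>C^2$, so there are at most $p^k(M)/C^2$ such agents. Each has weight at most $C\omega_k$. By \eqref{eq:block}, $w(V_1\cap U_k)\leq4W_k/C$.

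\emph{Agents with limited envy.} Let $V_2$ be the set of $i\in V\setminus V_1$ with $\sum_{j\in J_i}u_i(x_j)\geq w_i/4$. For $j\in J_i$, we have $w_j\leq Cw_i$, and so $u_i(x_j)\leq Cr_i$. Lemma~\ref{lem:round} with $G_i=M$ and $\rho=C$ gives $w(V_2)\leq C\varphi$.

\emph{The remaining agents.} Let $V_3=V\setminus(V_1\cup V_2)$ and fix $k\in R$. For $i\in V_3\cap U_k$, let $Y_i$ be the set of her large items of which some agent in an earlier block holds a positive share. Her other large items are held entirely by $J_i$, so they are worth less than $w_i/4$ to her. Hence $u_i(Y_i)\geq w_i/4$. Let $Y\subseteq I_k$ be the union of these sets $Y_i$.

Consider $g\in Y_i$, and choose $\ell<k$ in $R$ and $j\in U_\ell$ with $x_{jg}>0$. Since $r_i\leq4u_i(x_i)\leq4C^2\tau_i$ and $r_j\geq\tau_j$,
\[
\frac{\omega_k}{4C^2}\leq\frac{w_i\tau_i}{r_i}\leq\lambda_iu_{ig}\leq\lambda_ju_{jg}\leq\frac{w_ju_{jg}}{\tau_j}\leq C\omega_\ell\,p^\ell_g .
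\]
Summing over $g\in Y\cap I'_k$ gives $\omega_k|Y\cap I'_k|\leq4C^3\Gamma_k$. By Lemma~\ref{lem:few} and \eqref{eq:overlap},
\[
w(V_3\cap U_k)\leq\varphi+4C\omega_k|Y|\leq5\varphi+16C^4\Gamma_k .
\]
Adding the bounds for the three parts proves \eqref{eq:main}.

Now put each block into $R$ independently with probability $\theta=C^{-5}$. As each item lies in at most three sets $I'_k$, \eqref{eq:block} gives
\[
\E\sum_{k\in R}\Gamma_k=\theta^2\sum_{\ell<k}\omega_\ell\,p^\ell(I'_k)\leq3\theta^2\sum_\ell\omega_\ell\,p^\ell(M)\leq12\theta^2 .
\]
Take expectations in \eqref{eq:main} and divide by $\theta$. We obtain
\[
\frac16-\frac{K\varphi}{3}\ \leq\ C^6\varphi+\frac4C+5K\varphi+\frac{192}{C}.
\]
Since $C\geq10^4$, this implies $(C^6+6K)\varphi\geq1/7$. Both $C^6=O((\ln D)^{6/7})$ and $K$ are $O(\ln D/\ln\ln D)$. Hence $\Phi=2^{-21}\varphi=\Omega(\ln\ln D/\ln D)$.
\myqed

The two bounds determine the worst case.

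\begin{theorem}\label{thm:tight}
Consider the instances with $n$ agents and spread at most $\Delta$ that have an envy-free allocation, where $\Delta=\infty$ is allowed. As $D=\min\{n,\Delta\}$ grows, the supremum over these instances of the least envy index of a Pareto efficient allocation is $1-\Theta(\log\log D/\log D)$.
\end{theorem}

\myproof
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, take the largest $L$ with $32L^2(100L^4)^{5L}\leq D$. Then $L=\Omega(\log D/\log\log D)$, and the instance of Theorem~\ref{thm:lower} has at most $D$ agents and spread at most $D$. Add agents who value nothing until there are $n$. They have no envy and, as every item is valued by somebody, they receive nothing in a Pareto efficient allocation.
\myqed

\section{Normalized utilities}

When the spread is bounded, Theorem~\ref{thm:upper} keeps the index away from 1, but its constant is very small. For equal weights, a direct argument does much better.

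\begin{theorem}\label{thm:normal}
If all agents have the same weight and an envy-free allocation exists, then some Pareto efficient allocation has envy index at most $4/5$.
\end{theorem}

\myproof
Define $A^*$ and $t_i$ as in Section~\ref{sec:tools}. Let $A$ maximize $\prod_iz_i$, where $z_i=t_i+u_i(A_i)$. This allocation is Pareto efficient. For $g\in A_j$, put $p_g=u_{jg}/z_j$, so that $p(A_j)\leq1$. Moving $g$ to another agent $i$ does not increase the product, so $(z_i+u_{ig})(z_j-u_{jg})\leq z_iz_j$. Rearranging gives
\[
u_{ig}\leq(z_i+u_{ig})p_g\leq(z_i+t_i)p_g ,
\]
and this also holds for $i=j$. Let $y_i=u_i(A_i)/(z_i+t_i)$. Agent $i$ values each bundle at no more than $z_i+t_i$, and so $F_i(A)\geq y_iw_i$. Moreover,
\[
\sum_i\frac{1-y_i}{2}=\sum_i\frac{t_i}{z_i+t_i}\leq\sum_ip(A^*_i)=\sum_j\frac{u_j(A_j)}{z_j}\leq2\sum_jy_j .
\]
Hence $\sum_iy_i\geq n/5$. As the weights are equal, $F(A)\geq T/5$.
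\myqed

\section{Related work}

The closest work is that of Aleksandrov, Ge and Walsh \cite{agw}, who define the envy index and study how much welfare is lost by minimizing it. Work on the price of fairness also fixes a fairness requirement and measures the loss in welfare \cite{ckkk,bei}. By contrast, we fix Pareto efficiency and measure the loss in fairness. De Keijzer et al.\ \cite{keijzer} prove that it is $\Sigma_2^p$-complete to decide whether an allocation exists that is both envy-free and Pareto efficient, and Bu and Tao \cite{butao} classify further decision problems of this kind. Measures of envy go back to Feldman and Kirman \cite{feldman}, and their minimization is studied in \cite{lipton,netzer}.

Another line of work relaxes envy-freeness by removing an item. With additive utilities, Pareto efficiency is compatible with envy-freeness up to one item \cite{mnw}. It is not compatible with envy-freeness up to any item \cite{plaut}, even when all utilities are positive \cite{mrt}. With submodular utilities, it also conflicts with envy-freeness up to one item \cite{ms,cn}. These results do not determine the envy index. In particular, the instances of Theorem~\ref{thm:lower} have Pareto efficient allocations that are envy-free up to one item, and all of them have index close to 1.

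Several of our tools are borrowed. The incidence bound is standard; see \cite{vinh} for a more general form. Finding welfare multipliers as a fixed point is Negishi's method \cite{negishi}. Lemma~\ref{lem:prices} uses a smoothed form of the spending-restricted equilibria of Cole and Gkatzelis \cite{cole}, and Lemma~\ref{lem:budgets} uses a smoothed form of the market of Eisenberg and Gale \cite{eg}. Theorem~\ref{thm:normal} combines the exchange argument of \cite{mnw} with the smooth Nash welfare of Fain, Munagala and Shah \cite{fain}.

\section{Conclusions}

We asked how well one can do by choosing the Pareto efficient allocation of least envy index. For additive instances with an envy-free allocation, its index is $1-\Theta(\log\log n/\log n)$ in the worst case. The index is therefore a weak safeguard against envy when efficiency comes first and utilities are on very different scales. With normalized utilities, the worst case lies between the $1/45$ of our example and $4/5$, and its exact value is open. It is also open how well the best Pareto efficient allocation approximates the maximum of $1-\envy(A)$ when no envy-free allocation exists.

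\begin{thebibliography}{99}

\bibitem{agw} M. Aleksandrov, C. Ge and T. Walsh. Fair division minimizing inequality. arXiv:1810.04259, 2018.

\bibitem{bei} X. Bei, X. Lu, P. Manurangsi and W. Suksompong. The price of fairness for indivisible goods. In \emph{Proc.\ IJCAI}, 2019.

\bibitem{butao} X. Bu and B. Tao. Fair and efficient allocations: Decision problems in the gap of polynomial hierarchy. arXiv:2609.31849, 2026.

\bibitem{ckkk} I. Caragiannis, C. Kaklamanis, P. Kanellopoulos and M. Kyropoulou. The efficiency of fair division. \emph{Theory of Computing Systems}, 50(4), 2012.

\bibitem{mnw} I. Caragiannis, D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah and J. Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem{cn} H. Chandramouleeswaran and P. Nimbhorkar. Approximate envy-freeness and Pareto optimality beyond additivity. arXiv:2607.18220, 2026.

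\bibitem{cole} R. Cole and V. Gkatzelis. Approximating the Nash social welfare with indivisible items. In \emph{Proc.\ STOC}, 2015.

\bibitem{eg} E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. \emph{Annals of Mathematical Statistics}, 30(1), 1959.

\bibitem{fain} B. Fain, K. Munagala and N. Shah. Fair allocation of indivisible public goods. In \emph{Proc.\ EC}, 2018.

\bibitem{feldman} A. Feldman and A. Kirman. Fairness and envy. \emph{American Economic Review}, 64(6), 1974.

\bibitem{keijzer} B. de Keijzer, S. Bouveret, T. Klos and Y. Zhang. On the complexity of efficiency and envy-freeness in fair division of indivisible goods with additive preferences. In \emph{Proc.\ ADT}, 2009.

\bibitem{lipton} R. J. Lipton, E. Markakis, E. Mossel and A. Saberi. On approximately fair allocations of indivisible goods. In \emph{Proc.\ EC}, 2004.

\bibitem{ms} S. Mackenzie and M. Suzuki. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811, 2026.

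\bibitem{mrt} S. Mahabadi, P. Ramakrishnan and J. Tarnawski. Pareto inefficiency of EFX. arXiv:2610.29201, 2026.

\bibitem{negishi} T. Negishi. Welfare economics and existence of an equilibrium for a competitive economy. \emph{Metroeconomica}, 12, 1960.

\bibitem{netzer} A. Netzer, A. Meisels and R. Zivan. Distributed envy minimization for resource allocation. \emph{Autonomous Agents and Multi-Agent Systems}, 30:364--402, 2016.

\bibitem{plaut} B. Plaut and T. Roughgarden. Almost envy-freeness with general valuations. In \emph{Proc.\ SODA}, 2018.

\bibitem{varian} H. R. Varian. Equity, envy, and efficiency. \emph{Journal of Economic Theory}, 9(1), 1974.

\bibitem{vinh} L. A. Vinh. The Szemer\'edi--Trotter type theorem and the sum-product estimate in finite fields. \emph{European Journal of Combinatorics}, 32(8), 2011.

\end{thebibliography}

\end{document}
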